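\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}

\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\In}{\mathrm{in}}
\DeclareMathOperator{\rank}{rank}

\title{The Ingleton-LP bound for $k$ multicast sessions\\ has worst-case ratio $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In a network with $k$ multicast sessions, time sharing comes within
  a factor $k$ of the linear programming (LP) bound. This paper shows
  that no smaller factor holds for all networks, even when the bound
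  includes every Ingleton inequality. For each $k\ge2$ and
  $\varepsilon>0$ we construct an acyclic network, with many sinks per
  session, in which the Ingleton-LP bound admits rate $1$ for all
  sessions at once, while no code, linear or not, has sum rate above
  $1+\varepsilon$. Such a network exists for every finite list of
  further information or linear rank inequalities. The construction
  also shows that $k$ is the worst-case factor lost by using linear
  codes over a single field.
\end{abstract}

\section{Introduction}

Network coding lets a node send functions of the data it
receives~\cite{ACLY}. For one multicast session the theory is
complete: the best rate is the smallest min-cut to a sink, and linear
codes attain it~\cite{ACLY,LYC}. For two or more sessions one has to
work with bounds.

The standard outer bound is the LP bound~\cite{Yeung}. Its unknowns
are the joint entropies of the messages and link symbols, constrained
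by the network and by the basic (Shannon) inequalities. Chan and
Grant~\cite{ChanGrant} added the Ingleton
inequalities~\cite{Ingleton} to obtain a tighter bound for linear
codes. Guill\'e, Chan and Grant~\cite{GCG} then found the minimal set
of these inequalities, which has about $6^n/4$ members on $n$
variables. Their result says what it costs to write the Ingleton-LP
bound down. We ask what accuracy the bound guarantees in return.

It is known that such bounds are not exact. In the V\'amos network the
LP bound admits rate $1$, and the Zhang--Yeung inequality~\cite{ZY}
lowers this to $10/11$~\cite{DFZvamos}. Similar small gaps occur in
index coding~\cite{SunJafar}. No finite list of inequalities describes
the entropy functions~\cite{Matus} or, on sufficiently many variables,
the rank functions of subspaces~\cite{Nonpoly}; see
also~\cite{DFZrank,Kinser}. These results still allow a suitable list
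of inequalities to determine the capacity of every network to within,
say, one per cent.

With $k$ sessions there is one easy guarantee. If a rate tuple
satisfies the min-cut condition of each session separately, then time
sharing achieves a $1/k$ fraction of it. Our main result,
Theorem~\ref{thm:main} in Section~\ref{sec:three}, is that the
Ingleton-LP bound guarantees nothing more. Neither does the bound
obtained from any finite list of information or linear rank
inequalities, applied to all choices of subsets. Already for two
sessions, the ratio between the bound and the capacity can be
arbitrarily close to $2$. The networks are very large, depend on the
list, and have many sinks for each session.

The closest earlier results compare linear with non-linear codes.
After the first separation~\cite{DFZinsuff}, ratios that grow
polynomially with the number of sessions were obtained
in~\cite{LS,BKL,Lovett}. They exhibit good non-linear codes, and do
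not separate the capacity from the LP bound. Our method applies to
that comparison too, and gives the exact worst-case ratio for every
fixed number of multicast sessions (Theorem~\ref{thm:linear}).

The proof has two parts. We first build a subnetwork that the LP
regards as a bundle of perfect wires, although in a real code with
nearly independent inputs a typical output says almost nothing about
the corresponding input. This part uses the passage from matroids to
index coding~\cite{ESG,BKL} and lexicographic
products~\cite{BKL,AK}. We then place these subnetworks between the
servers and the users of a private information retrieval
scheme~\cite{CGKS,SRR}. The LP lets each sink cancel the unwanted
sessions. In a real code the symbols at a sink behave like independent
samples, whose distribution is the same whichever session is wanted.
One such sample must therefore carry all $k$ messages. This last step
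is in the spirit of the bound for smooth codes in~\cite{KT}, and
independence is obtained by conditioning on a few random links, as
in~\cite{Montanari,RT}.

\section{Entropy Functions and Networks}\label{sec:two}

We consider real functions $h$ on the subsets of a finite set $\N$,
with $h(\emptyset)=0$. Unions are often written by concatenation, and
$\alpha+j$, $\alpha-j$ denote adding and removing one element. Put
\begin{align*}
  h(\alpha|\beta)&\triangleq h(\alpha\beta)-h(\beta),\\
  I_h(\alpha;\beta|\delta)&\triangleq h(\alpha|\delta)-h(\alpha|\beta\delta),\\
  T(h)&\triangleq \textstyle\sum_{j\in\N}h(j)-h(\N),\\
  h^\circ(\alpha)&\triangleq h(\alpha)-\textstyle\sum_{j\in\alpha}h(j|\N-j).
\end{align*}
A \emph{polymatroid} is a monotone submodular $h$. If $h$ is a
polymatroid, so is its \emph{tight part} $h^\circ$. Matroids are
identified with their rank functions. All random variables take
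finitely many values. When $h$ is the entropy function of
$X=(X_j)_{j\in\N}$, we write $T(X)$ for the total correlation $T(h)$,
and $T(X|Y)$ for its conditional version.

An \emph{information inequality} is a linear inequality
$\Lambda(h)=\sum_\alpha c_\alpha h(\alpha)\ge0$ satisfied by all
entropy functions. It stays valid when all entropies are conditioned
on a further variable. By Chan's theorem on balanced
inequalities~\cite{Chan}, $\Lambda(h^\circ)\ge0$ is then also an
information inequality.

A \emph{linear rank inequality} over a finite field $\F$ is one
satisfied by $h(\alpha)=\dim\sum_{j\in\alpha}V_j$ for all subspaces
$V_j$ over $\F$. Every information inequality is of this kind. Let
$\Gamma^{\F,L}$ be the class of functions that satisfy \emph{all}
linear rank inequalities over $\F$ with at most $L$ nonzero terms. For
$L\ge4$ its members are polymatroids, and for $L\ge10$ they satisfy
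every Ingleton inequality in the sense of~\cite{GCG}. Substituting
subsets for variables does not increase the number of terms. Hence any
finite list of inequalities, with all its substitution instances, is
covered by some $L$.

We use two standard formulas for generic
ranks~\cite{Lovasz,Schrijver}. Let the field be infinite. First, if
$d_v$ generic vectors are chosen in each subspace $V_v$, their rank is
\begin{equation}\label{eq:rado}
  \min_J\Big\{\dim\sum_{v\in J}V_v+\sum_{v\notin J}d_v\Big\}.
\end{equation}
This is Rado's theorem. Second, for matrices $G,A$ and a generic
diagonal matrix $D$,
\begin{equation}\label{eq:edmonds}
  \rank GDA=\min_J\big\{\rank A[J,\cdot]+\rank G[\cdot,J^c]\big\}.
\end{equation}
This is the Cauchy--Binet formula combined with the matroid
intersection theorem. Finitely many instances of these formulas can be
satisfied by one choice of the generic data.

A \emph{network} has sessions $s_1,\dots,s_k$, a finite ordered list
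of links, and finitely many sinks. A link $e$ has a capacity $c_e$ and
reads a set $\In(e)$ of sessions and earlier links. A sink $d$ reads a
set $\In(d)$ and demands a session $s(d)$. In graph terms, a link is
an edge followed by a node that copies its symbol to all readers.

In a code of block length $\ell$, the messages $M_1,\dots,M_k$ are
independent and uniform, and the symbol on $e$ is a function of its
inputs with at most $2^{\ell c_e}$ values. A tuple $(R_1,\dots,R_k)$
is \emph{achievable} if there are codes with $\ell\to\infty$,
$\liminf H(M_i)/\ell\ge R_i$, and error probability tending to zero at
every sink. A code is \emph{linear} if all messages and symbols are
vectors over one finite field and the link functions are linear.

For a class $\Gamma$ of polymatroids, let $\Reg(\Gamma)$ be the set of
rate tuples for which some $h\in\Gamma$ on the sessions and links
satisfies
\begin{equation}\label{eq:lp}
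\begin{gathered}
  h(s_1\cdots s_k)=\textstyle\sum_i h(s_i),\qquad h(s_i)\ge R_i,\\
  h(e)\le c_e,\qquad h(e|\In(e))=0,\\
  h(s(d)|\In(d))=0
\end{gathered}
\end{equation}
for all $i$, $e$ and $d$. The class of all polymatroids gives the LP
bound, which contains every achievable tuple~\cite{Yeung}. Those
satisfying the Ingleton inequalities give the Ingleton-LP bound. Both
bounds contain $\Reg(\Gamma^{\F,10})$.

\section{LP bounds:\\Properties and the worst case}\label{sec:three}

We begin with the easy guarantee.

\begin{proposition}\label{prop:share}
  If $(R_1,\dots,R_k)$ lies in the LP bound, then
  $(R_1/k,\dots,R_k/k)$ is achievable with linear codes.
\end{proposition}
\begin{IEEEproof}
  Let $C$ be a set of links meeting every path from $s_i$ to one of
  its sinks. By~(\ref{eq:lp}), $s_i$ has conditional value zero given
  $C$ and the other sessions. Hence $R_i\le h(C)\le\sum_{e\in C}c_e$.
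  By~\cite{LYC}, session $i$ alone can be sent linearly at rate $R_i$.
  Give each session a $1/k$ share of the time.
\end{IEEEproof}

To show that this cannot be improved, we need functions that pass
every short inequality and continue to do so when they are combined.

\begin{definition}[$L$-linear function]
  Let $\K$ be an infinite field and $L\ge4$. A function $h$ is
  \emph{$L$-linear} over $\K$ if, for any $L$ subsets, there are
  subspaces over $\K$ whose rank function equals $h$ on these subsets
  and is at least $h$ on all subsets. We call the subspaces a
  \emph{model} of $h$, \emph{exact} on the given subsets. If each
  subspace can always be taken to be the span of one vector, $h$ is an
  \emph{$L$-linear matroid}.
\end{definition}

An $L$-linear function is a polymatroid, since the polymatroid axioms
have at most four terms. So an $L$-linear matroid is indeed a matroid.
A matroid is representable over $\K$ exactly when it is an $L$-linear
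matroid for every $L$.

\begin{property}\label{pr:short}
  If $h$ is $L$-linear over the algebraic closure of a finite field
  $\F$, then $h\in\Gamma^{\F,L}$.
\end{property}
Indeed, take a model that is exact on the terms of a given inequality.
It is defined over a finite extension of $\F$, and viewing it over
$\F$ multiplies all dimensions by the same number.

The first example of an $L$-linear function that is not entropic comes
from the following inequality. It is an entropic form of the fact that
a triangular matrix with nonzero diagonal has full rank, and is proved
by the copy method of~\cite{ZY}.

\begin{lemma}\label{lem:ineq}
  For random variables $U$, $A_1,\dots,A_q$ and $C=(C_1,\dots,C_q)$,
  \begin{multline}\label{eq:ladder}
    \sum_j I(A_j;U|C_j)\le H(U)+\sum_{i<j}I(A_i;U|C_j)\\
    +q\sum_i I(A_i;C|U).
  \end{multline}
\end{lemma}
\begin{IEEEproof}
  No term contains two of the $A_i$. We may therefore assume that they
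  are conditionally independent given $Y=(U,C)$. Put
  $\delta_i=I(A_i;Y|U)=I(A_i;C|U)$. Since $C_j$ is a function of $Y$,
  \begin{align*}
    I(A_j;U|C_j)&\le I(A_{<j};Y|C_j)+I(A_j;Y|A_{<j}C_j)\\
    &\le\sum_{i<j}I(A_i;Y|C_j)+I(A_j;Y|A_{<j}).
  \end{align*}
  Here $I(A_i;Y|C_j)\le I(A_i;U|C_j)+\delta_i$. Also
  \[
    \sum_jI(A_j;Y|A_{<j})=I(A_1\cdots A_q;Y)\le H(U)+\sum_i\delta_i.
  \]
  After summing over $j$, each $\delta_i$ occurs at most $q$ times.
\end{IEEEproof}

\begin{proposition}\label{prop:seed}
  For each $L\ge4$ there is a connected matroid $\mu$ that violates an
  information inequality and is an $L$-linear matroid over every
  infinite field.
\end{proposition}
\begin{IEEEproof}
  Let $u=L+1$ and $q=u+1$. In $\K^u\oplus\K^u\oplus\K^u$, let $U$ be
  the first summand. Choose vectors $p_1,\dots,p_q\in U$, any $u$ of
  them independent, hyperplanes $W_j$ of $U$ with $p_j\notin W_j$, and
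  distinct scalars $\theta_1,\dots,\theta_q$. Put
  \begin{align*}
    A_i&=\K p_i+\{(\theta_ix,x,0):x\in\K^u\},\\
    C_j&=W_j+\{(\theta_jx,0,x):x\in\K^u\}.
  \end{align*}
  Consider a collection of these subspaces that includes $U$, or two
  of the $A_i$, or two of the $C_j$. Its span contains $U$. Its rank
  is $u$, plus $u$ if some $A_i$ is present, plus $u$ if some $C_j$ is
  present. The other nonempty collections are $\{A_i\}$, of rank
  $u+1$, $\{C_j\}$, of rank $2u-1$, and $\{A_i,C_j\}$. The last has
  rank $3u-1$ if $p_i\in W_j$ and $3u$ otherwise.

  Define $\rho$ by these same values, but with $\rho(A_iC_j)=3u-1$ for
  \emph{all} $i\ne j$. Each of the above arrangements has rank
  function at least $\rho$. Given $L$ subsets, choose $W_j$ to contain
  each $p_i$, $i\neq j$, for which $\{A_i,C_j\}$ is among them. This
  is possible, with $p_j\notin W_j$, because $L<u$. Thus $\rho$ is
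  $L$-linear. Moreover, $I_\rho(A_i;C|U)=0$, and $I_\rho(A_i;U|C_j)$
  is $1$ for $i=j$ and $0$ otherwise. So~(\ref{eq:ladder}) reads
  $q\le u$ for $\rho$, and fails.

  Now replace each element $e$ by $\rho(e)$ points, each with
  \emph{support} $\{e\}$, and add one point $z$ whose support is the
  whole ground set of $\rho$. For a set $\alpha$ of points, put
  \[
    \mu(\alpha)=\min_J\big\{\rho(J)+
    |\{x\in\alpha:\operatorname{supp}x\not\subseteq J\}|\big\}.
  \]
  Given $L$ sets $\alpha$, take a model of $\rho$ that is exact on one
  minimizer $J$ for each. Represent each point by a generic vector in
  the span of its support. By~(\ref{eq:rado}) this is a model of
  $\mu$, exact on the given sets. Hence $\mu$ is an $L$-linear
  matroid.

  The points that replace a set $J$ have rank $\rho(J)$, so $\mu$
  violates an instance of~(\ref{eq:ladder}). There are no loops, the
  points other than $z$ span, and $B+z$ is a circuit for every base
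  $B$ avoiding $z$. Hence $\mu$ is connected.
\end{IEEEproof}

We next put the violation in a form that can be amplified.

\begin{definition}[Scrambler]
  A \emph{scrambler} on $\N$ consists of a matroid $g$ and positive
  weights $w(j,\sigma)$ on a nonempty set of pairs $(j,\sigma)$, where
  $j\in\N$ and $\sigma\subseteq\N-j$. The pairs are called
  \emph{receivers}. We require:
  \begin{itemize}
  \item[(S1)] $g(\N\backslash\sigma)=g((\N\backslash\sigma)-j)+1$ for
    every receiver;
  \item[(S2)] $\sum_\sigma w(j,\sigma)\le1$ for every $j$;
  \item[(S3)] $\sum_{j,\sigma}w(j,\sigma)I(X_j;X_\sigma)\le T(X)$ for
    all random variables $X=(X_j)_{j\in\N}$.
  \end{itemize}
  Let $|w|$ be the sum of the weights. The \emph{gain} of the
  scrambler is $|w|/g(\N)$.
\end{definition}

The intended picture is an index coding problem. A link of capacity
$g(\N)$ mixes the inputs $X_j$, and receiver $(j,\sigma)$ tries to
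recover $X_j$ from the mixture and $X_\sigma$. If $g$ were the column
matroid of a mixing matrix, (S1) would say that every receiver
succeeds. The other two conditions limit real mixtures.

\begin{property}\label{pr:helper}
  For any scrambler and any random variables $X$, $Y$,
  \begin{equation}\label{eq:helper}
    \sum_{j,\sigma}w(j,\sigma)I(X_j;X_\sigma Y)\le T(X)+I(X;Y).
  \end{equation}
\end{property}
To see this, write $I(X_j;X_\sigma Y)=I(X_j;Y)+I(X_j;X_\sigma|Y)$. By
(S2) and the conditional form of (S3), the sum is at most
$\sum_jI(X_j;Y)+T(X|Y)$, which equals the right hand side.

\begin{proposition}\label{prop:base}
  Let $\mu$ be a connected matroid on at least two elements that
  violates an information inequality. Then its dual $g$ is the matroid
  of a scrambler with gain greater than $1$. If $\mu$ is an
  $(L+1)$-linear matroid over $\K$, then $g$ is an $L$-linear matroid
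  over $\K$.
\end{proposition}
\begin{IEEEproof}
  We have $g(\alpha)=|\alpha|+\mu(\N\backslash\alpha)-\mu(\N)$. For
  the last assertion, dualize a model of $\mu$ that is exact on $\N$
  and on the complements of the given sets.

  For a base $B$ of $\mu$ and $j\notin B$, let $\sigma_{j,B}+j$ be the
  circuit in $B+j$. The receivers are the pairs $(j,\sigma_{j,B})$.
  They satisfy (S1) because $\sigma_{j,B}$ spans $j$. For a
  polymatroid $h$, put
  \begin{align*}
    \Delta_B(h)&=T(h)-\sum_{j\notin B}I_h(j;\sigma_{j,B})\\
    &=\Big[\sum_{j\in B}h(j)-h(B)\Big]\\
    &\qquad+\Big[\sum_{j\notin B}h(j|\sigma_{j,B})-h(\N|B)\Big].
  \end{align*}
  Both brackets are nonnegative. Let $\Delta$ be the average of
  $\Delta_B$ over all bases. Let $\Lambda\ge0$ be the inequality that
  $\mu$ violates, and let $\mathcal P$ be the polyhedral cone of
  polymatroids with $\Lambda(h^\circ)\ge0$. It contains all entropy
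  functions.

  Suppose that $h\in\mathcal P$ and $\Delta(h)=0$. By the first
  bracket, $h$ and hence $h^\circ$ are additive on the independent
  sets of $\mu$. By the second bracket and the chain rule with $j$
  placed last, $h(j|\sigma_{j,B})=h(j|\N-j)$, that is,
  $h^\circ(j|\sigma_{j,B})=0$. It follows that
  \[
    h^\circ(\alpha)=\sum_{j\in\beta}h^\circ(j)
  \]
  for every maximal independent subset $\beta$ of $\alpha$. Taking
  $\alpha$ to be a circuit shows that $h^\circ(j)$ is constant on
  circuits. By connectivity, $h^\circ=c\mu$ for some $c\ge0$. Since
  $\Lambda(\mu)<0$, we get $c=0$. Thus $h$ is additive and $T(h)=0$.

  Applying this to the finitely many generators of $\mathcal P$ gives
  $\lambda\in(0,1)$ with $\Delta\ge\lambda T$ on $\mathcal P$. As
  $\mu$ has no loops, we may also assume that $\lambda\le\Pr[j\in B]$
  for every $j$, where $B$ is a uniformly random base. Set
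  \[
    w(j,\sigma)=\Pr[j\notin B,\ \sigma_{j,B}=\sigma]/(1-\lambda).
  \]
  Then (S2) holds, (S3) is the inequality $\Delta\ge\lambda T$, and
  $|w|=g(\N)/(1-\lambda)$.
\end{IEEEproof}

The next construction is the lexicographic product of index coding.
Broadcast rates are known to multiply under this product~\cite{AK}. We
need that the inequality (S3) and $L$-linearity both survive it.

\begin{proposition}\label{prop:product}
  Given scramblers $(g,w)$ on $\N$ and $(g',w')$ on $\N'$, there is a
  scrambler $(g'',w'')$ on $\N\times\N'$ whose gain is at least the
  product of their gains, provided that $g$ and $g'$ are $L$-linear
  matroids over a common field. Over every such field, $g''$ is an
  $L$-linear matroid too.
\end{proposition}
\begin{IEEEproof}
  Let $r'=g'(\N')$. For $\alpha\subseteq\N\times\N'$, write
  $\alpha_v=\{j:(v,j)\in\alpha\}$ and define
  \[
    g''(\alpha)=\min_{J\subseteq\N}
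    \Big\{r'g(J)+\sum_{v\notin J}g'(\alpha_v)\Big\}.
  \]
  Given $L$ sets $\alpha$, take a model $(y_v)$ of $g$ that is exact
  on one minimizer for each. For each $v$, take a model of $g'$ that
  is exact on the $L$ sets $\alpha_v$, and send it into
  $y_v\otimes\K^{r'}$ by a generic linear map. By~(\ref{eq:rado}), the
  images form a model of $g''$ that is exact on the given sets.

  For receivers $(v,\sigma)$ and $(j,\tau)$ of the two scramblers,
  form the receiver
  \[
    \big((v,j),\ (\sigma\times\N')\cup(\{v\}\times\tau)\big)
  \]
  with weight $w(v,\sigma)w'(j,\tau)$. Then (S2) holds,
  $|w''|=|w||w'|$, and $g''(\N\times\N')\le r'g(\N)$. This gives the
  claim about the gain.

  For (S1), let $\alpha$ be the complement of
  $(\sigma\times\N')\cup(\{v\}\times\tau)$. Choose a minimizer $J$ for
  $\alpha$ that is disjoint from $\sigma$. If $v\notin J$, the same
  $J$ gives the value $g''(\alpha)-1$ for $\alpha-(v,j)$, by (S1) for
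  $g'$. If $v\in J$, use $J-v$ instead. By (S1) for $g$ and
  submodularity, the first term falls by $r'$. The new summand
  $g'(\alpha_v-j)$ is at most $r'-1$. In both cases the rank drops, as
  required.

  For (S3), let $X_v=(X_{vj})_{j\in\N'}$. Apply~(\ref{eq:helper}) for
  the second scrambler to $X_v$, with $Y=X_\sigma$:
  \[
    \sum_{j,\tau}w'(j,\tau)I(X_{vj};X_{v\tau}X_\sigma)
    \le T(X_v)+I(X_v;X_\sigma).
  \]
  Multiply by $w(v,\sigma)$ and sum. By (S2) and (S3) for the first
  scrambler, the result is at most
  $\sum_vT(X_v)+\sum_vH(X_v)-H(X)=T(X)$.
\end{IEEEproof}

\begin{corollary}\label{cor:gain}
  For each $L\ge4$ there are scramblers of arbitrarily large gain
  whose matroids are $L$-linear over every infinite field.
\end{corollary}

This already gives a gap that is polynomial in the size of the
network.

\begin{corollary}\label{cor:index}
  For each $L\ge4$ there are $c>0$ and, for infinitely many $N$, index
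  coding networks with $N$ sessions and at most $N^{1/c}$ sinks, with
  the following property. The tuple $(1,\dots,1)$ lies in
  $\Reg(\Gamma^{\F,L})$ for every finite field $\F$, but no common
  rate above $N^{-c}$ is achievable.
\end{corollary}
\begin{IEEEproof}
  Take powers of one scrambler given by Propositions~\ref{prop:seed}
  and~\ref{prop:base}. Use one session for each element, one link $y$
  of capacity $g(\N)$ that reads all sessions, and for each receiver
  $(j,\sigma)$ a sink that reads $y$ and $\sigma$ and demands $j$. Put
  $h(\alpha)=|\alpha|$ and
  $h(\alpha+y)=|\alpha|+g(\N\backslash\alpha)$. This function
  satisfies~(\ref{eq:lp}) by (S1). It is $L$-linear: represent the
  sessions by unit vectors, and $y$ by the row space of a matrix whose
  columns are a model of $g$. On the other hand, (\ref{eq:helper}) and
  Fano's inequality give $|w|R\le g(\N)$ for an achievable common rate
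  $R$.
\end{IEEEproof}

In Corollary~\ref{cor:index} the number of sessions grows, and the
exponent depends on $L$. The main theorem removes both defects.

\begin{theorem}\label{thm:main}
  For all $k\ge2$, $L\ge4$ and $\varepsilon>0$, there is a network
  with $k$ multicast sessions such that
  \begin{enumerate}
  \item $(1,\dots,1)\in\Reg(\Gamma^{\F,L})$ for every finite field
    $\F$;
  \item every achievable tuple has $R_1+\dots+R_k\le1+\varepsilon$.
  \end{enumerate}
\end{theorem}

By Proposition~\ref{prop:share}, $k$ is therefore exactly the least
factor by which one must shrink the bound to make it achievable in
every network with $k$ sessions. This holds for the LP bound, for the
Ingleton-LP bound and for each $\Reg(\Gamma^{\F,L})$, whether all
codes or only linear codes are allowed.

\begin{theorem}\label{thm:linear}
  For all $k\ge2$ and $\varepsilon>0$, there is a network with $k$
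  multicast sessions in which $(1,\dots,1)$ is achievable, while every
  tuple achievable with linear codes has sum at most $1+\varepsilon$.
\end{theorem}

Both theorems rest on one construction, to which the next section is
devoted.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:linear}}\label{sec:proof}

Fix an integer $t\ge4/\varepsilon$. By Corollary~\ref{cor:gain}, fix a
scrambler $(g,w)$ on $\N=\{1,\dots,N\}$ with gain
$\gamma\ge8k/\varepsilon$, whose matroid is $L$-linear over every
infinite field. Put $r=g(\N)$. Fix an integer
$n\ge8k(N^2+Nt)/\varepsilon$, so that
\begin{equation}\label{eq:eta}
  \eta\triangleq\frac1\gamma+\frac{N^2+Nt}{n}\le\frac{\varepsilon}{4k}.
\end{equation}
We construct a network in which the bound admits rate $nt$ for every
session, while the achievable sum rate is at most $(1+\varepsilon)nt$.
Dividing all capacities by $nt$ then gives Theorem~\ref{thm:main}.

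\subsection{The network}

Let $\Omega$ be the set of triples $(i,b,x)$ with $1\le i\le k$,
$1\le b\le n$ and $1\le x\le t$. They should be thought of as the
symbols of the messages, those of session $i$ being divided into $n$
groups of size $t$. A \emph{label} is a subset $a\subseteq\Omega$, and
stands for the sum of the symbols in $a$. There are three kinds of
links.
\begin{itemize}
\item For each label $a$, a \emph{server} $z_a$ of capacity $1$ reads
  all sessions.
\item For each tuple $\ba=(a_1,\dots,a_N)$ of labels, repetitions
  allowed, a \emph{mixer} $y_\ba$ of capacity $r$ reads
  $z_{a_1},\dots,z_{a_N}$.
\item For each tuple $\ba$ and each receiver $(j,\sigma)$, an
  \emph{outlet} $o_{\ba,j,\sigma}$ of capacity $1$ reads $y_\ba$ and
  the servers $z_{a_l}$ with $l\in\sigma$. The label of this outlet is
  $a_j$.
\end{itemize}
For $1\le i\le k$ and $1\le b\le n$, an \emph{$(i,b)$-group} is a
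tuple of $t+1$ outlets whose labels are
\begin{equation}\label{eq:group}
  a,\quad a\,\triangle\,\{(i,b,1)\},\quad\dots,\quad a\,\triangle\,\{(i,b,t)\}
\end{equation}
for some label $a$, where $\triangle$ is symmetric difference. For
each $i$, and each way of choosing one $(i,b)$-group for every $b$,
there is a sink that reads the chosen outlets and demands $s_i$.

\subsection{The bound admits rate $nt$}

Let $\K$ be the algebraic closure of $\F$, and work in $\K^\Omega$.
Associate with $s_i$ the $nt$ unit vectors indexed by $(i,b,x)$.
Associate with each server or outlet of label $a$ the indicator vector
$1_a$. For a set $\alpha$ of sessions and links, let $V(\alpha)$ be
the span of the associated vectors, mixers contributing nothing.
Define
\begin{multline}\label{eq:h}
  h(\alpha)=\min_{J}\Big\{\dim\big(V(\alpha)+V_J\big)\\
  +\sum_{\ba:\,y_\ba\in\alpha}g(\N\backslash J_\ba)\Big\}.
\end{multline}
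Here $J$ assigns a set $J_\ba\subseteq\N$ to each mixer
$y_\ba\in\alpha$, and $V_J$ is spanned by all $1_{a_l}$ with
$y_\ba\in\alpha$ and $l\in J_\ba$.

First we show that $h$ is $L$-linear. Given $L$ sets $\alpha$, fix a
minimizer for each. For each $\ba$, these minimizers involve at most
$L$ sets $\N\backslash J_\ba$. Let the columns of a matrix $G_\ba$ be
a model of $g$ that is exact on those sets. Let $A_\ba$ be the matrix
with rows $1_{a_1},\dots,1_{a_N}$. Represent $y_\ba$ by the row space
of $G_\ba D_\ba A_\ba$, where the diagonal matrices $D_\ba$ are
jointly generic. To find the rank of any set $\alpha$, work modulo
$V(\alpha)$ and apply~(\ref{eq:edmonds}), with $G$ the block diagonal
matrix of the relevant $G_\ba$ and $A$ the stack of the relevant
$A_\ba$. The result is~(\ref{eq:h}) with column ranks of $G_\ba$ in
place of $g$. It is at least $h(\alpha)$, with equality on the given
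sets. By Property~\ref{pr:short}, $h\in\Gamma^{\F,L}$.

Next we check~(\ref{eq:lp}). On sets without mixers,
$h(\alpha)=\dim V(\alpha)$. Hence the sessions are independent with
$h(s_i)=nt$, the servers satisfy their constraints, and each outlet
has value at most $1$. The indicator vectors of the
labels~(\ref{eq:group}) span the unit vectors indexed by
$(i,b,1),\dots,(i,b,t)$, so the sink constraints hold. For a mixer,
$J_\ba=\emptyset$ gives $h(y_\ba)\le r$, and $J_\ba=\N$ gives
$h(y_\ba|\In(y_\ba))=0$.

Finally, let $o=o_{\ba,j,\sigma}$ and let $J_\ba$ be a minimizer for
$\In(o)$. We may assume that $\sigma\subseteq J_\ba$, since the
corresponding vectors lie in $V(\In(o))$. If $j\notin J_\ba$, adding
$j$ raises the dimension in~(\ref{eq:h}) by at most $1$. It lowers the
other term by $1$, by (S1) and submodularity. So some minimizer
contains $j$. It gives the same value for $\In(o)+o$, and therefore
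$h(o|\In(o))=0$. This proves the first assertion of
Theorem~\ref{thm:main}.

\subsection{The sum rate of any code}\label{sec:converse}

Fix a code, and divide all entropies by its block length. Write $Z_a$
and $Y_\ba$ for the symbols on servers and mixers. Symbols on outlets
are denoted by the letter $O$.

We will choose links at random. Entropies are always taken over the
messages, with the chosen links held fixed, and $\E$ averages over the
choice. To \emph{draw an outlet for the label $a$}, choose a receiver
$(j,\sigma)$ with probability $w(j,\sigma)/|w|$, set $a_j=a$, choose
the other entries of $\ba$ uniformly and independently, and take
$o_{\ba,j,\sigma}$. If $a$ is itself uniform, then $\ba$ is uniform
and independent of $(j,\sigma)$.

Independently of all other choices, pick $m$ uniformly from
$\{0,\dots,n-1\}$, and let $\Pi$ be the tuple of symbols on $m$
independent uniformly chosen servers. Thus $H(\Pi)\le n$. The next
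lemma is the conditioning argument of~\cite{Montanari,RT}.

\begin{lemma}\label{lem:pin}
  For fixed random variables $C$, $P$ and a uniform label $a$,
  \[
    \E\, I(Z_a;C|P\,\Pi)\le H(C)/n .
  \]
\end{lemma}
\begin{IEEEproof}
  Take independent uniform labels $a_1,\dots,a_n$. By the chain rule,
  the left hand side equals
  $\frac1n\E\, I(Z_{a_1}\cdots Z_{a_n};C|P)$.
\end{IEEEproof}

We now show that outlets are nearly independent given $\Pi$, however
their labels are related. This is the only place where a non-Shannon
inequality is used.

\begin{lemma}\label{lem:indep}
  Choose $t+1$ labels from any joint distribution under which each is
  uniform. Draw an outlet independently for each, and let
  $O_0,\dots,O_t$ be their symbols. Then, for every fixed random
  variable $P$,
  \[
    \E\, T(O_0,\dots,O_t|P\,\Pi)\le t\eta .
  \]
\end{lemma}
\begin{IEEEproof}
  Write $Q=(P,\Pi)$. The total correlation is
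  $\sum_{x=1}^tI(O_x;O_{<x}|Q)$, so it suffices to bound the mean of
  each term by $\eta$. Fix $x$ and put $C=O_{<x}$, so that
  $H(C)\le t$. Let $O_x$ be the symbol on $o_{\ba,j,\sigma}$. It is a
  function of $Z_\ba=(Z_{a_1},\dots,Z_{a_N})$. Hence
  \begin{equation}\label{eq:split}
    I(O_x;C|Q)\le I(O_x;Z_{a_j}|Q)+I(Z_\ba;C|Z_{a_j}Q).
  \end{equation}

  Consider the second term. Fix the $t+1$ labels, the earlier outlets
  and $(j,\sigma)$. The $N-1$ entries $a_l$ with $l\ne j$ are still
  uniform and independent. Expand the term by the chain rule over
  these entries, and apply Lemma~\ref{lem:pin} to each summand with
  the preceding entries fixed. The mean is at most $Nt/n$.

  Now consider the first term. The symbol $O_x$ is a function of
  $Y_\ba$ and $(Z_{a_l})_{l\in\sigma}$. For fixed $\ba$ and a fixed
  choice of the servers in $\Pi$, average over $(j,\sigma)$ and
  use~(\ref{eq:helper}) conditioned on $Q$. Since $H(Y_\ba)\le r$,
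  \[
    \E\, I(O_x;Z_{a_j}|Q)\le\frac{\E\, T(Z_\ba|Q)+r}{|w|}.
  \]
  As $\ba$ is uniform, Lemma~\ref{lem:pin} gives
  \[
    \E\, T(Z_\ba|Q)=\sum_{l}\E\, I(Z_{a_l};Z_{a_1}\cdots Z_{a_{l-1}}|Q)
    \le\frac{N^2}{n}.
  \]
  Since $|w|=\gamma r$ and $|w|\ge1$, the mean of the first term is at
  most $1/\gamma+N^2/n$. Together, the two bounds give $\eta$.
\end{IEEEproof}

Choose a random sink of session $i$ as follows. Independently for each
$b$, take a uniform label $a$, and draw outlets for the
labels~(\ref{eq:group}). Each of these labels is uniform. Let $W_i$ be
the tuple of the $n(t+1)$ symbols that this sink reads. For
comparison, let $W$ consist of the symbols on $n(t+1)$ outlets drawn
for \emph{independent} uniform labels, also arranged in $n$ groups.
The choice of $W$ does not depend on $i$.

\begin{lemma}\label{lem:hybrid}
  For every $i$ and every fixed random variable $P$,
  \[
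    \big|\E\, H(W_i|P\,\Pi)-\E\, H(W|P\,\Pi)\big|\le nt\eta .
  \]
\end{lemma}
\begin{IEEEproof}
  Replace the groups of $W_i$ by those of $W$, one at a time. At one
  step, fix the outlets of the other $n-1$ groups, and let $P'$
  consist of $P$ and their symbols. Only the entropy of the current
  group given $(P',\Pi)$ changes. Let $O$ be the symbol on an outlet
  drawn for a uniform label, and put $\xi=(t+1)\E\, H(O|P'\,\Pi)$. By
  Lemma~\ref{lem:indep}, the mean conditional entropy of the group
  lies in $[\xi-t\eta,\xi]$ both before and after the replacement.
  Each step thus changes the mean by at most $t\eta$.
\end{IEEEproof}

Apply Lemma~\ref{lem:hybrid} with $P$ constant and with $P=M_i$. This
gives
\[
  \E\, I(M_i;W_i)\le\E\, I(M_i;W_i\Pi)\le\E\, I(M_i;W\Pi)+2nt\eta .
\]
The messages are independent, so
\[
  \sum_iI(M_i;W\Pi)\le H(W\Pi)\le n(t+1)+n .
\]
By~(\ref{eq:eta}) and the choice of $t$, we conclude that
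\[
  \sum_i\E\, I(M_i;W_i)\le nt\Big(1+\frac2t+2k\eta\Big)
  \le(1+\varepsilon)nt .
\]
If $(R_1,\dots,R_k)$ is achievable, Fano's inequality gives
$I(M_i;W_i)\ge R_i-o(1)$ along a sequence of codes, for each of the
finitely many sinks of session $i$. Hence
$\sum_iR_i\le(1+\varepsilon)nt$, and Theorem~\ref{thm:main} is proved.

\subsection{Linear codes}

We use the following result of~\cite{BKL}. There is a linear
inequality that holds for subspaces over every field of odd
characteristic and is violated by the Fano matroid. There is another
that holds in characteristic two and is violated by the non-Fano
matroid. Both matroids are connected. They are representable over
$\F_2$ and $\F_3$, respectively.

Entropy functions of linear codes are multiples of rank functions of
subspaces. Over a given field, such functions are preserved by
grouping and by conditioning. They are also preserved by taking tight
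parts, which amounts to replacing $V_j$ by $V_j\cap\sum_{l\ne j}V_l$.

Start with $\mu$ the Fano matroid. The proofs of
Propositions~\ref{prop:base} and~\ref{prop:product} then give pairs
$(g,w)$ of arbitrarily large gain that satisfy (S1) and (S2), and
satisfy (S3) for linear variables in odd characteristic. Build the
network from such a pair. By Section~\ref{sec:converse}, after
scaling, linear codes in odd characteristic have sum rate at most
$1+\varepsilon$.

The matroid $g$ is $L$-linear over the algebraic closure of $\F_2$ for
every $L$. It is therefore the column matroid of an $r\times N$ matrix
$G$ over a finite field of characteristic two. Over that field, let
server $z_a$ send the sum of the symbols in $a$, and let
$Y_\ba=GZ_\ba$. By (S1), column $j$ is not spanned by the other
columns outside $\sigma$. So the outlet $o_{\ba,j,\sigma}$ can compute
$Z_{a_j}$ and send it. Every sink then decodes by subtraction. After
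scaling, $(1,\dots,1)$ is achievable.

In the same way, the non-Fano matroid gives a second network. There
$(1,\dots,1)$ is achievable in characteristic three, and linear codes
in characteristic two have sum rate at most $1+\varepsilon$. Join the
two networks by identifying their sessions, keeping their links and
sinks separate. The tuple $(1,\dots,1)$ remains achievable: for large
block length, embed each message set in the message alphabets of both
codes, at a vanishing cost in rate. A linear code, whatever its field,
is limited by one of the two parts. This proves
Theorem~\ref{thm:linear}.

\section{Conclusion}

For networks with $k$ multicast sessions, the worst-case ratio of the
Ingleton-LP bound to the capacity region is exactly $k$. This is the
ratio already guaranteed by the $k$ separate min-cut bounds, and no
finite list of information or linear rank inequalities lowers it. The
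worst-case loss of linear codes is also exactly $k$. The proof needs
many sinks per session, so it does not settle the ratio for $k$
unicast sessions. It also does not treat programs that add auxiliary
variables by copy or common information steps.

\end{document}
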